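\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Ex}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Minimizers that are nowhere extremals:\\
Tonelli's regularity theorem for variational problems\\
with indefinite integrals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We determine when Tonelli's partial regularity theorem holds for variational
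problems on a time scale whose Lagrangian depends on $m$ indefinite integrals
involving the scalar unknown. The inner integrands are real analytic and affine
in the derivative. On a time scale of positive Lebesgue measure, the theorem
holds if and only if $m=1$ and the boundary of the time scale has measure zero.
The failure can be total. On a real interval, with polynomial inner integrands,
we construct a real-analytic Lagrangian, uniformly convex in the derivative,
whose unique minimizer is Lipschitz on no subinterval. This minimizer satisfies
neither the Euler--Lagrange equation nor the Pontryagin maximum principle,
normal or abnormal, on any subinterval. The example persists under uniformly
small perturbations of the Lagrangian.
\end{abstract}

%--------------------------------------------------

\section{Introduction}

Let $\T$ be a compact time scale with $a=\min\T<b=\max\T$, forward jump
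$\sigma$, graininess $\mu$ and delta derivative $\Delta$ \cite{BP}.
We write $|X|$ for the Lebesgue measure of $X\subseteq\R$, and we take the
interior and the boundary of $\T$ in $\R$. This paper concerns the regularity
of solutions to the problem
\begin{equation}
\label{P}
\cL(y)=\int_a^b L\left(t,y^\sigma(t),y^\Delta(t),z_y(t)\right)\Delta t
\longrightarrow\min,\qquad y(a)=\alpha,\quad y(b)=\beta,
\end{equation}
where $y$ is real valued and
$$
z_y(t)=\int_a^t g\left(\tau,y^\sigma(\tau),y^\Delta(\tau)\right)\Delta\tau\in\R^m
$$
is a vector of $m\ge1$ indefinite integrals. The value $z_y(b)$ is free.
Problems of this kind go back to Euler (see \cite{Fraser}, and also
\cite{Gregory}). Martins and Torres \cite{MT} derived their Euler--Lagrange
equation on time scales, for $m=1$ and for minimizers assumed to be of class
$C^1_{rd}$. Existence theory provides only absolutely continuous minimizers.
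We ask how much regularity, and how much of the equation, those minimizers retain.

The answer is classical when $\T$ is an interval and $L$ does not depend on $z$.
If $L$ is smooth and superlinear, with positive second derivative in the
velocity, then every minimizer is smooth and solves the Euler--Lagrange equation
on an open set of full measure. This is Tonelli's partial regularity theorem
\cite{Tonelli,BGH}. The exceptional set can be nonempty \cite{BM}, and can be any
closed null set \cite{Davie}. Clarke and Vinter extended partial regularity to
vector unknowns \cite{CV1} and to higher derivatives \cite{CV2}, which covers
$g=y$ in \eqref{P}. They also treated linear time-invariant control systems
\cite{CV3}. For nonlinear dynamics, Sarychev and Torres \cite{ST} and Torres
\cite{Torres} proved that minimizers which are not abnormal have bounded controls,
under growth conditions on the derivatives of the data. In the opposite direction,
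Gratwick and Preiss \cite{GP} and Gratwick \cite{Gratwick} showed that partial
regularity fails for Lagrangians that are merely continuous. The minimizer in
\cite{Gratwick} is nowhere locally Lipschitz.

We show that indefinite integrals can destroy Tonelli's theorem even when all
the data are real analytic. Subsection~\ref{sec:lock} describes the mechanism.
In Subsection~\ref{sec:nowhere} we construct a problem on $[0,1]$, with polynomial
$g$ and analytic $L$, whose unique minimizer is nowhere locally Lipschitz and is
an extremal on no subinterval, even if abnormal multipliers are allowed
(Theorem~\ref{thm:nowhere}). We know of no earlier example of such a minimizer
for a coercive, strictly convex problem with smooth data.
In Subsection~\ref{sec:positive} we obtain singular sets of positive measure with
$g=(y^2,y^3)$ on an interval, and with the single integral
$\int y^\sigma y^\Delta\Delta\tau$ whenever $|\partial\T|>0$.
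In Subsection~\ref{sec:regular} we prove partial regularity in the remaining case.
Together these results give a complete answer for analytic $g$ that is affine in
the velocity (Theorem~\ref{thm:class}): singular sets are always null if and only if
$$
|\T|=0,\qquad\mbox{or}\qquad m=1\ \mbox{ and }\ |\partial\T|=0 .
$$
Section~\ref{sec:appl} gives consequences for optimal control and for $g$
of class $C^\infty$.

%--------------------------------------------------

\section{Preliminaries}

Delta integrals are Lebesgue delta integrals \cite{CaV}:
$$
\int_s^t f(\tau)\Delta\tau=\int_{[s,t)\cap\T}f(\tau)\,d\tau
+\sum_{\tau\in[s,t)\cap\T}\mu(\tau)f(\tau),\qquad s,t\in\T,\ s\le t.
$$
The spaces $L^r$ and the expression ``$\Delta$-a.e.'' refer to this measure.
All intervals are real intervals. A function $y:\T\to\R$ is absolutely continuous
if its affine interpolation across the gaps of $\T$ is absolutely continuous on
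$[a,b]$. Then $y^\Delta$ equals the derivative $y'$ of the interpolation at
Lebesgue almost every point of $\T$. We write $\partial_i$ for the partial
derivative in the $i$th argument and, as in \cite{MT},
$$
[y](t)=\left(t,y^\sigma(t),y^\Delta(t),z_y(t)\right),\qquad
\{y\}(t)=\left(t,y^\sigma(t),y^\Delta(t)\right).
$$

Our standing hypotheses are the following.
\begin{enumerate}
\item The \emph{admissible} functions are the absolutely continuous functions
that satisfy the boundary conditions in \eqref{P}.
\item $g(t,y,v)=g_0(t,y)+g_1(t,y)v$, where $g_0,g_1\in C^\infty(\R^2,\R^m)$.
\item $L$ is \emph{regular}: $L\in C^\infty(\R^{3+m})$, $\partial_3^2L>0$, and
$L(t,y,v,z)\ge\theta(|v|)$ for a continuous $\theta$ with $\theta(s)/s\to\infty$
as $s\to\infty$.
\end{enumerate}
By convexity, $v\,\partial_3L(t,y,v,z)\ge L(t,y,v,z)-L(t,y,0,z)$. Hence
\begin{equation}
\label{Lv}
\partial_3L(t,y,v,z)\to\pm\infty\quad\mbox{as }v\to\pm\infty,
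\quad\mbox{locally uniformly in }(t,y,z).
\end{equation}

\begin{Definition}
A minimizer is a global minimizer of \eqref{P} among admissible functions.
The \emph{singular set} $\Sing(y)$ is the closed set of those $t\in\T$ such that
$y^\Delta$ is essentially unbounded on every neighborhood of $t$.
\end{Definition}

\begin{Definition}
An admissible $y$ is an \emph{extremal} on a nonempty open interval
$J\subseteq\T$ if there are a number $\lambda_0$ and locally absolutely continuous
functions $p:J\to\R$ and $q:J\to\R^m$, not all three zero, such that a.e. on $J$
\begin{equation}
\label{ext}
p=\lambda_0\partial_3L[y]+q\cdot\partial_3g\{y\},\qquad
p'=\lambda_0\partial_2L[y]+q\cdot\partial_2g\{y\},\qquad
q'=-\lambda_0\partial_4L[y].
\end{equation}
\end{Definition}

For $\lambda_0=1$ and $q(t)=\int_t^b\partial_4L[y]\Delta\tau$, system \eqref{ext}
is the Euler--Lagrange equation of \cite{MT} on $J$. The conditions of the
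Pontryagin maximum principle on $J$, normal or abnormal, also imply \eqref{ext}.

\begin{Lemma}
\label{lem:lsc}
Let $y_n$ and $y$ be admissible, with $y_n^\Delta\to y^\Delta$ weakly in $L^1$.
Then $y_n\to y$ and $z_{y_n}\to z_y$ uniformly, and
$$
\int_a^bF[y]\Delta t\le\liminf_{n\to\infty}\int_a^bF[y_n]\Delta t
$$
for every continuous $F(t,y,v,z)$ that is bounded below and convex in $v$.
Problem \eqref{P} has a minimizer, and the minimum is finite.
\end{Lemma}

\begin{proof}
A weakly convergent sequence in $L^1$ is uniformly integrable, so its primitives
converge uniformly. We apply this first to $y_n^\Delta$ and then to $g\{y_n\}$,
which converges weakly to $g\{y\}$ by hypothesis~2. Composition with the map
$\tau\mapsto\max(\T\cap[a,\tau])$ turns delta integrals into Lebesgue integrals
over $[a,b]$. The inequality is then the classical lower semicontinuity theorem
\cite{Ioffe}. The affine admissible function has finite cost, and superlinearity
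makes the derivatives of a minimizing sequence relatively weakly compact in $L^1$.
\end{proof}

We also use Whitney's approximation theorem \cite[Lemma~6]{Whitney} in the
following form.

\begin{Lemma}
\label{lem:W}
For each $F\in C^\infty(\R^N)$ there is a real-analytic $\tilde F$ on $\R^N$ such
that $\tilde F-F$ and its derivatives of order at most two are everywhere less
than $1$ in absolute value.
\end{Lemma}

%--------------------------------------------------

\section{Main results}

\subsection{A locking lemma}
\label{sec:lock}

A smooth Lagrangian can punish a small error in $(y,z)$ as heavily as we wish,
provided that it does so only at high velocities. A competitor that moves fast
somewhere is therefore forced to have almost the right value of $z$ there.
If the right values of $z$ force it to move still faster somewhere else,
the argument can be repeated indefinitely. We now make this precise.

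Fix an admissible $\phi$ with $\phi^\Delta\in L^2$. Let $\Gamma$ be the closure
in $\R^{2+m}$ of $\{(t,\phi^\sigma(t),z_\phi(t)):t\in\T\}$. An admissible $y$ has
a \emph{contact} at $t$ if $(t,y^\sigma(t),z_y(t))\in\Gamma$. If $t_n\to t$ in
$\T$ and $t_n\ne t$, then $\sigma(t_n)\to t$. So at a contact we have
\begin{equation}
\label{contact}
z_y(t)=z_\phi(t)\qquad\mbox{and}\qquad y^\sigma(t)\in\{\phi(t),\phi^\sigma(t)\}.
\end{equation}
At a right-dense point, contact means exactly that $(y,z_y)=(\phi,z_\phi)$ there.

Let $k$ be a positive integer. We call $y$ \emph{$k$-slow} if $|y^\Delta|\le k$
at $\Delta$-a.e. point where $y$ has no contact. A \emph{$k$-gate} is a Borel set
$G$ of right-dense points such that $|G|>0$ and $|\phi^\Delta|\ge k+2$ on $G$.

\begin{Definition}
\label{def:lock}
Let $B\subseteq\T$ be closed. We say that $\phi$ is \emph{locked} at $t_0\in B$,
relative to $B$, if the following holds for all $C>0$, all $k$, and all open
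intervals $W\ni t_0$. There are one or two $k$-gates in $B\cap W$, and an open
interval $V\ni t_0$, such that
$$
(y,z_y)=(\phi,z_\phi)\quad\mbox{on }B\cap V
$$
for every $k$-slow admissible $y$ that satisfies
$\int_a^b(y^\Delta)^2\Delta t\le C$ and has a contact in each of these gates.
\end{Definition}

\begin{Lemma}[Locking lemma]
\label{lem:lock}
Suppose that $\phi$ is locked, relative to $B$, at each point of a nonempty
compact set $E\subseteq B$. For every $K>0$ there is a real-analytic $L$, with
$\partial_3^2L\ge1$, $L\ge v^2-1$ and $\cL(\phi)<\infty$, such that every
admissible $y$ with $\cL(y)\le\cL(\phi)+K$ satisfies
\begin{equation}
\label{locked}
(y,z_y)=(\phi,z_\phi)\ \mbox{ on }E,\qquad E\subseteq\Sing(y).
\end{equation}
In particular, every minimizer satisfies \eqref{locked}.
\end{Lemma}

\begin{proof}
Put $C=\int_a^b(\phi^\Delta)^2\Delta t+1+2(b-a)+K$. Let $\mathcal{A}$ be the set
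of admissible $y$ with $\int_a^b(y^\Delta)^2\Delta t\le C$, with the topology of
weak $L^2$ convergence of $y^\Delta$. It is compact and metrizable.
By Lemma~\ref{lem:lsc}, the map $y\mapsto(y,z_y)$ is continuous from
$\mathcal{A}$ to the uniform norm.

\emph{Step 1: a sequence of neighborhoods of $\phi$.}
Set $N_0=\R$. Given an open set $N_{k-1}\supseteq E$, apply
Definition~\ref{def:lock} at each $t_0\in E$, with an interval
$W\subseteq N_{k-1}$ of length at most $1/k$. We may take $V\subseteq W$.
Finitely many of the intervals $V$ cover $E$. Let $N_k$ be their union and
$\mathcal{G}_k$ the finite family of the corresponding $k$-gates.
These gates lie in $B\cap N_{k-1}$, and for each $t\in E$ one of them lies in
$[t-1/k,t+1/k]$. For a gate $G$ define the continuous functional
$$
\ell_G(y)=\frac{1}{|G|}\int_G\operatorname{sgn}(\phi^\Delta)\,y^\Delta\,dt .
$$
Let $F_k$ be the closed set of all $y\in\mathcal{A}$ such that
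$$
\ell_G(y)\ge k+1\ \mbox{ for all }G\in\mathcal{G}_k,\qquad
\max_E\left(|y-\phi|+|z_y-z_\phi|\right)\le1/k .
$$
Then $\phi$ belongs to the interior of $F_k$ in $\mathcal{A}$, and every
$y\in\bigcap_kF_k$ satisfies \eqref{locked}.

Suppose that $y\in F_k$ is $k$-slow. For $G\in\mathcal{G}_k$ we have
$|y^\Delta|>k$ on a subset of $G$ of positive measure, so $y$ has a contact in $G$.
Hence $(y,z_y)=(\phi,z_\phi)$ on $B\cap N_k$, and consequently
$y^\Delta=\phi^\Delta$ Lebesgue a.e. on that set. The set contains $E$ and each
$G\in\mathcal{G}_{k+1}$, and for these gates we get $\ell_G(y)\ge k+3$. Thus
\begin{equation}
\label{step}
\mbox{every $k$-slow $y\in F_k$ belongs to $\inte F_{k+1}$.}
\end{equation}

\emph{Step 2: the penalties.}
Take a smooth $d\ge0$ on $\R^{2+m}$ with zero set $\Gamma$, and smooth convex
functions $\psi_k\ge0$ on $\R$ with zero sets $[-k,k]$. The functional
$$
\mathcal{J}_k(y)=\int_a^bd(t,y^\sigma,z_y)\,\psi_k(y^\Delta)\Delta t
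$$
is lower semicontinuous on $\mathcal{A}$, and it vanishes exactly at the $k$-slow
functions. By \eqref{step} it has a positive lower bound on the compact set
$F_k\setminus\inte F_{k+1}$. Choose $M_k>0$ with $M_k\mathcal{J}_k>C$ on that set.

One more penalty is needed to place $y$ in $F_1$. If $y^\sigma=\phi^\sigma$
$\Delta$-a.e., then $y=\phi$ at $a$, at every left-scattered point and, by
continuity, at every left-dense point. So the continuous function
$y\mapsto\|y^\sigma-\phi^\sigma\|_{L^2}$ vanishes only at $\phi$, and it is at
least some $2\varepsilon>0$ on $\mathcal{A}\setminus\inte F_1$. Choose
$M_0>C/\varepsilon^2$, and then a polynomial $\eta$ with
$M_0\|\phi^\sigma-\eta\|_{L^2}^2\le1$. Since $C\ge1$, we have
$\|\phi^\sigma-\eta\|_{L^2}\le\varepsilon$. Therefore
$M_0\|y^\sigma-\eta\|_{L^2}^2>C$ on $\mathcal{A}\setminus F_1$.

\emph{Step 3: the Lagrangian.}
Define
$$
L_0(t,y,v,z)=v^2+M_0\,(y-\eta(t))^2+d(t,y,z)\sum_{k\ge1}M_k\psi_k(v).
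$$
The sum is locally finite, so $L_0$ is smooth, with $\partial_3^2L_0\ge2$ and
$L_0\ge v^2$. Its functional satisfies
$\cL_0(\phi)\le\int_a^b(\phi^\Delta)^2\Delta t+1$. Suppose that $\cL_0(y)\le C$.
The first term gives $y\in\mathcal{A}$, and the second gives $y\in F_1$.
If $y\in F_k$, then $M_k\mathcal{J}_k(y)\le C$ gives $y\in F_{k+1}$.
Hence $y$ satisfies \eqref{locked}.

Let $L$ be the analytic approximation of $L_0$ given by Lemma~\ref{lem:W}.
Then $\partial_3^2L\ge1$ and $L\ge v^2-1$. If $\cL(y)\le\cL(\phi)+K$, then
$\cL_0(y)\le\cL_0(\phi)+2(b-a)+K\le C$, and \eqref{locked} follows.
\end{proof}

\begin{Remark}
Adding convex penalties that act at higher and higher velocities is an
established way to produce singular minimizers; see \cite{Davie,CKOPW}.
The additional ingredient here is \eqref{step}, in which the indefinite integrals
pass the singularity from one level to the next.
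\end{Remark}

On an interval there is a simple test for locking. A \emph{$k$-shortcut} on a
nondegenerate compact interval $I\subseteq\T$ is a $k$-Lipschitz function
$y:I\to\R$ that agrees with $\phi$ at both ends of $I$ and satisfies
$\int_Ig\{y\}\,dt=\int_Ig\{\phi\}\,dt$.

\begin{Lemma}
\label{lem:test}
Let $B\subseteq\T$ be a nondegenerate compact interval. Then $\phi$ is locked at
$t_0\in B$, relative to $B$, in each of the following cases.
\begin{enumerate}
\item The point $t_0$ is interior to $B$ or equal to $a$; $\phi'$ is essentially
unbounded on every nondegenerate subinterval of $B$ with endpoint $t_0$; and for
each $k$ there is a neighborhood of $t_0$ in which no subinterval of $B$ carries
a $k$-shortcut.
\item $t_0=b$, and $\phi'(t)\to+\infty$ as $t\to b$ outside a null set.
\end{enumerate}
\end{Lemma}

\begin{proof}
In the first case, shrink $W$ so that no subinterval of $B\cap W$ carries a
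$k$-shortcut. Choose a $k$-gate in $B\cap W$ on each side of $t_0$, at positive
distance from $t_0$, and let $V$ be the open interval between the gates.
Let $y$ be $k$-slow, with contacts at points $s<t$ of the two gates. The set
$$
O=\{\tau\in(s,t):(y,z_y)(\tau)\ne(\phi,z_\phi)(\tau)\}
$$
is open. On the closure of any component of $O$, the function $y$ would be a
$k$-shortcut. So $O$ is empty. For $t_0=a$ we use only the right gate and take $s=a$.

In the second case, shrink $W$ so that $\phi'>k$ a.e. on $B\cap W$.
Use only a left gate, and take $t=b$. On a component of $O$, the function $y$
would be $k$-Lipschitz and, since $y(b)=\phi(b)$, it would agree with $\phi$ at
both ends. This contradicts $\phi'>k$. So $O$ is empty, and
$(y,z_y)=(\phi,z_\phi)$ on $[s,b]$ by continuity.
\end{proof}

%--------------------------------------------------

\subsection{A minimizer that is nowhere an extremal}
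\label{sec:nowhere}

\begin{Theorem}[Total failure of regularity for analytic data]
\label{thm:nowhere}
Let $\T=[0,1]$, and let the components of $g$ be the $m=300$ monomials $t^iy^j$
with $i\ge0$, $j\ge1$ and $i+j\le24$. There is an increasing absolutely continuous
$\phi$, with $\phi'\in L^r$ for all $r<\infty$, such that the following hold for
the boundary values $\alpha=\phi(0)$, $\beta=\phi(1)$.
\begin{enumerate}
\item For every $K>0$ there is a real-analytic regular $L$, with
$\partial_3^2L\ge1$, such that $\cL(\phi)<\infty$ and
$$
\cL(y)>\cL(\phi)+K\qquad\mbox{for every admissible }y\ne\phi .
$$
In particular, $\phi$ is the unique minimizer.
\item $\Sing(\phi)=[0,1]$.
\item Whatever the regular Lagrangian, $\phi$ is an extremal on no interval.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: piecewise affine approximations.}
A \emph{$k$-cell} is an interval $[i2^{-k},(i+1)2^{-k}]$ with $0\le i<2^k$.
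It is \emph{odd} if $i$ is odd. Let $\phi_0(0)=0$, and let $\phi_0'=j$ on
$(1-2^{1-j},1-2^{-j})$ for $j\ge1$. Thus $\phi_0(1)=2$. For integers $n_k>k$,
to be chosen in Step~3, put
$$
S_k=\bigcup_{i\ \mathrm{odd},\ 0<i<2^k}\left[i2^{-k},\,i2^{-k}+2^{-n_k}\right],
\qquad
\phi_k(t)=\phi_{k-1}(t)+k\,\bigl|S_k\cap[0,t]\bigr| .
$$

On every $k$-cell except the last one, $\phi_k$ has at most two affine pieces.
Indeed, the corners of $\phi_0$ are endpoints of $k$-cells or lie in the last
$k$-cell. For $j\le k$ and odd $i$, the corner $i2^{-j}$ is an endpoint of a
$k$-cell, and so is $i2^{-j}+2^{-n_j}$ if $n_j\le k$. If $n_j>k$, the latter
corner lies inside the $k$-cell with left endpoint $i2^{-j}$. Different pairs
$(i,j)$ give different cells, because $i$ is odd.

Let $\mathcal{I}_k$ be the family of compact intervals $I\subseteq[0,1-2^{-k}]$
that contain an odd $k$-cell and are covered by at most six $k$-cells.
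Over such an interval, the graph of $\phi_k$ lies in the union of at most twelve
distinct lines $y=l_\nu(t)$, and it contains a segment of slope greater than $k$.

\emph{Step 2: the integrals detect the steep segment.}
We claim that
\begin{equation}
\label{moments}
\int_Ig\{y\}\,dt\ne\int_Ig\{\phi_k\}\,dt
\qquad\mbox{if $I\in\mathcal{I}_k$ and $y$ is $k$-Lipschitz on $I$.}
\end{equation}
Otherwise $\int_IQ(t,y(t))\,dt=\int_IQ(t,\phi_k(t))\,dt$ for every polynomial $Q$
of degree at most $24$. The choice $Q=\prod_\nu(y-l_\nu(t))^2$ shows that the
graph of $y$ lies in the union of the same lines. Now let $Q$ be the product of
$(y-l_\nu(t))^2$ over the lines of slope at most $k$, with $Q=1$ if there are none.
Each of the other lines meets the graph of $y$ at most once. So $Q(t,y(t))=0$
for all but finitely many $t$. On the other hand, $\int_IQ(t,\phi_k(t))\,dt>0$
because of the steep segment. This contradiction proves \eqref{moments}.

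The endpoints of the intervals in $\mathcal{I}_k$ form a compact subset of $\R^2$.
The $k$-Lipschitz functions $y:[0,1]\to[-k-3,k+3]$ form a compact set in the
uniform norm. For these $I$ and $y$, the difference of the two sides of
\eqref{moments} is therefore bounded away from zero. Hence there is $\delta_k>0$,
depending only on $n_1,\dots,n_k$, such that \eqref{moments} remains true for these
$I$ and $y$ when $\phi_k$ is replaced by any continuous function within uniform
distance $\delta_k$ of it.

\emph{Step 3: the limit has no short shortcuts.}
Choose the $n_k$ successively, so large that
$$
\|\phi_k'-\phi_{k-1}'\|_{L^k}=k\,|S_k|^{1/k}
\le2^{-k}\min\{1,\delta_1,\dots,\delta_{k-1}\}.
$$
Then $\phi_k$ converges to a function $\phi$ with $\phi'\in L^r$ for all
$r<\infty$. Moreover $0\le\phi\le3$ and $\|\phi-\phi_k\|_\infty\le\delta_k$.
A $k$-shortcut for $\phi$, extended by constants to $[0,1]$, is bounded by $k+3$.
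So no interval of $\mathcal{I}_k$ carries a $k$-shortcut.

Fix $k$, and let $I=[s,t]$ satisfy $0<|I|\le\min\{2^{-k-1},1-t\}$.
Let $j$ be the least positive integer such that $I$ contains an odd $j$-cell.
Then $2^{-j}\le|I|$, so $j>k$ and $I\subseteq[0,1-2^{-j}]$. By minimality,
$I$ does not contain two adjacent $(j-1)$-cells. It is therefore covered by at most
three $(j-1)$-cells, and $I\in\mathcal{I}_j$. Thus $I$ carries no $j$-shortcut,
and in particular no $k$-shortcut.

\emph{Step 4: conclusion.}
We have $\phi'\ge j$ a.e. on $S_j$. So $\phi'$ is essentially unbounded on every
interval, which is statement~2. By Step~3, the first case of Lemma~\ref{lem:test}
applies at every $t_0<1$. The second case applies at $t_0=1$, because
$\phi'\ge\phi_0'$. Lemma~\ref{lem:lock} with $E=B=[0,1]$ gives statement~1.

Suppose that \eqref{ext} holds for $\phi$ on $J$. Here $\partial_3g=0$.
If $\lambda_0\ne0$, then $\partial_3L[\phi]=p/\lambda_0$ is locally bounded.
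By \eqref{Lv} so is $\phi'$, contrary to statement~2. If $\lambda_0=0$, then $p=0$
and $q$ is a nonzero constant. So the nonzero polynomial $q\cdot\partial_2g$
vanishes on the graph of $\phi|_J$. Take a nonzero polynomial $Q$ of least degree
that vanishes on this graph. It depends on $y$, so by minimality $\partial_2Q$ is
nonzero at some point of the graph. By the implicit function theorem, $\phi$ is
smooth near that point. This again contradicts statement~2.
\end{proof}

\begin{Remark}
We add three comments.
\begin{enumerate}
\item In the Lavrentiev phenomenon, the minimum is separated from the costs of
Lipschitz functions. In Theorem~\ref{thm:nowhere} it is separated from the cost of
every other admissible function.
\item The nowhere locally Lipschitz minimizer of \cite{Gratwick} depends on the
low regularity of its Lagrangian, since Tonelli's theorem excludes such an example
for smooth data. Theorem~\ref{thm:nowhere} shows that no smoothness assumption
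restores partial regularity in problem \eqref{P}.
\item The construction gives no upper bound for the growth of $L$ in $v$.
It says nothing about polynomial Lagrangians.
\end{enumerate}
\end{Remark}

%--------------------------------------------------

\subsection{Singular sets of positive measure}
\label{sec:positive}

Far fewer integrals are enough to give the singular set positive measure.

\begin{Theorem}[Two indefinite integrals]
\label{thm:two}
Suppose that $\T$ contains a nondegenerate compact interval $B$.
Let $g=(y^2,y^3)$ and $0<\varepsilon<|B|$. There are boundary values and a
real-analytic regular $L$ such that $|\Sing(y_*)|>|B|-\varepsilon$ for every
minimizer $y_*$.
\end{Theorem}

\begin{proof}
Take a compact nowhere dense set $E\subseteq\inte B$ with $|E|>|B|-\varepsilon$,
whose bounded complementary intervals have lengths $r_1,r_2,\dots$ with
$r_{j+1}\le r_j/2$. Such a set is obtained from a slightly smaller compact interval
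by removing, one at a time, sufficiently short open intervals with disjoint closures
and dense union. Put
$$
\phi(t)=\dist(t,E)^{2/3},\qquad t\in B,
$$
and extend $\phi$ to $\T$ by a constant on each side of $B$. Since
$\sum r_j^{1/3}<\infty$, we have $\phi^\Delta\in L^2$. Almost everywhere on
$B\setminus E$ we have $|\phi'|=\frac23\dist(t,E)^{-1/3}$. So $\phi'$ is
essentially unbounded on both sides of every point of $E$. By
Lemmas~\ref{lem:lock} and~\ref{lem:test}, it suffices to show, for each $k$, that
no interval $I$ in a small enough neighborhood of a point of $E$ carries a
$k$-shortcut. Suppose that $y$ is such a shortcut.

If $I\cap E=\emptyset$, then $\phi'>k$ on an initial part of $I$ and $\phi'<-k$ on
the rest. One of the two parts may be empty. It follows that $y<\phi$ inside $I$,
which contradicts $\int_Iy^3=\int_I\phi^3$.

Now let $I$ meet $E$. Put $\varrho=\max_I\dist(\cdot,E)\in(0,|I|]$ and
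$H=\varrho^{2/3}=\max_I\phi$. Each component of $I\setminus E$ has length at most
$2\varrho$. All but at most two components are bounded complementary intervals of
$E$, and these have total length at most $4\varrho$. Hence
$|I\setminus E|\le8\varrho$. A component on which $\phi$ attains $H$ has an
endpoint in $E$. Starting from that endpoint, $\phi$ takes the values $x^{2/3}$,
$0\le x\le\varrho$, on a subinterval $I_0\subseteq I$ of length $\varrho$. Thus
$$
\int_I\phi^2\,dt\le8H^2\varrho,\qquad\int_I\phi^3\,dt\ge\frac{H^3\varrho}{3}.
$$
The same bounds hold for $y$. Let $h=\max_Iy$. From $y^3\le hy^2$ we obtain
\begin{equation}
\label{height}
h\ge H/24,\qquad\mbox{and hence}\qquad\varrho/h\le24\,|I|^{1/3}.
\end{equation}
Below, $c_1$ and $c_2$ are absolute constants. We have $y\ge h/2$ on an interval
of length $\min\{|I|,h/(2k)\}$. The bound on $\int_Iy^2$ then gives
$\min\{|I|,h/(2k)\}\le c_1\varrho$. For short $I$, \eqref{height} implies that
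$|I|\le c_1\varrho$.

Consider the polynomial
$$
Q(x)=(x-h)^2\left(x+\tfrac h2\right)=x^3-\tfrac32hx^2+\tfrac12h^3 .
$$
It has no linear term, so $\int_IQ(y)=\int_IQ(\phi)$. We have $Q(\phi)\ge0$.
On a part of $I_0$ of length $48^{-3/2}\varrho$ we have $\phi\le H/48\le h/2$,
and there $Q(\phi)\ge h^3/8$. Therefore
$$
48^{-3/2}\varrho\,\frac{h^3}{8}\le\int_IQ(y)\,dt
\le\frac32h\,k^2|I|^3\le\frac32h\,k^2c_1^3\varrho^3 .
$$
So $h\le c_2k\varrho$, which contradicts \eqref{height} when $I$ is short.
\end{proof}

On an interval, the integrand $g=yv$ gives $z_y=(y^2-\alpha^2)/2$, and \eqref{P}
reduces to the basic problem. On a general time scale, $z_y$ also records the
squares of the jumps of $y$. This is enough for locking.

\begin{Theorem}[Time scales with boundary of positive measure]
\label{thm:fat}
Let $m=1$, $g(t,y,v)=yv$ and $0<\varepsilon<|\partial\T|$. There are boundary
values and a real-analytic regular $L$ such that
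$|\Sing(y_*)|>|\partial\T|-\varepsilon$ for every minimizer $y_*$.
\end{Theorem}

\begin{proof}
Let $B=\partial\T$, and let $E$ be a compact set of Lebesgue density points of $B$
with $|E|>|B|-\varepsilon$. Choose $u\in L^2$, $u\ge0$, with two properties:
\begin{enumerate}
\item for each $k$, we have $u>k$ at all but finitely many right-scattered points;
\item $u$ is essentially unbounded, for Lebesgue measure, on $B\cap J$ whenever
$J$ is an interval with rational endpoints and $|B\cap J|>0$.
\end{enumerate}
The first can be arranged because $\sum\mu(\tau)<\infty$. For the second, add a
series of unbounded nonnegative functions, one for each $J$, with summable $L^2$
norms. Put $\phi(t)=2+\int_a^tu\,\Delta\tau$. By Lemma~\ref{lem:lock}, it suffices
to prove that $\phi$ is locked at each $t_0\in E$.

Let $C$, $k$ and $W$ be given. The point $t_0$ is right-dense, so we may shrink
$W$ until $u>k$ at all its right-scattered points. We shrink it further so that
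$\phi$, and every $y$ with $\int_a^b(y^\Delta)^2\Delta t\le C$, has variation at
most $1/4$ on $\T\cap W$. Since $t_0$ is a density point, $B\cap W$ contains a
$k$-gate on each side of $t_0$, at positive distance from it. Let $V$ be the open
interval between the gates. Let $y$ be as in Definition~\ref{def:lock}, with
contacts at points $s<t$ of the two gates. As $y(s)=\phi(s)\ge2$, we have
$y+\phi\ge1$ on $[s,t]\cap\T$.

Write $\delta y=y^\sigma-y$. The identity
$2y^\sigma\delta y=(y^\sigma)^2-y^2+(\delta y)^2$ gives, for $\tau\in[s,t]\cap\T$,
$$
2\left(z_y(\tau)-z_y(s)\right)=y(\tau)^2-y(s)^2+\sum_{s\le\xi<\tau}\delta y(\xi)^2 ,
$$
where the sum is over right-scattered points. Subtracting this from the same formula
for $\phi$, we get
\begin{equation}
\label{D}
D(\tau):=\sum_{s\le\xi<\tau}\left(\delta\phi(\xi)^2-\delta y(\xi)^2\right)
=2\left(z_\phi(\tau)-z_y(\tau)\right)+y(\tau)^2-\phi(\tau)^2 .
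\end{equation}
In particular $D(t)=0$. Let $D_*=\sup|D|$, and let $\xi\in[s,t)$ be right-scattered.

If $y$ has no contact at $\xi$, then $|\delta y(\xi)|\le k\mu(\xi)<\delta\phi(\xi)$,
so the corresponding term of \eqref{D} is positive. If $y$ has a contact at $\xi$,
then \eqref{contact} and \eqref{D} give $|y(\xi)-\phi(\xi)|\le D_*$.
Using \eqref{contact} again, we get $|\delta y(\xi)|\le\delta\phi(\xi)+D_*$, and so
$$
\delta\phi(\xi)^2-\delta y(\xi)^2\ge-D_*\left(\delta\phi(\xi)+|\delta y(\xi)|\right).
$$
The negative terms of the sum $D(t)$ therefore have total size at most $D_*/2$.
Since $D(t)=0$, so do the positive terms. Hence $D_*\le D_*/2$, and $D\equiv0$.

All the terms now vanish, so $y$ has a contact at every right-scattered
$\xi\in[s,t)$. There $y(\xi)=\phi(\xi)$ and $|\delta y(\xi)|=\delta\phi(\xi)>0$,
so \eqref{contact} forces $y^\sigma(\xi)=\phi^\sigma(\xi)$. Thus $y=\phi$ at both
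ends of every gap in $[s,t]$. The closure of the set of these ends contains
$B\cap V$. So $y=\phi$ on $B\cap V$, and $z_y=z_\phi$ there by \eqref{D}.
\end{proof}

%--------------------------------------------------

\subsection{Partial regularity}
\label{sec:regular}

Near a given point, we cannot vary a minimizer freely. A variation changes $z$ at
all later times, and $\partial_4L[y_*]$ need not be integrable there. We therefore
compare only with functions that restore the value of $z$. As in the method of
Clarke and Vinter \cite{CV1}, we use an auxiliary problem with a truncated
Lagrangian. The main task is to estimate its solutions independently of the
multiplier of the constraint on $z$.

\begin{Theorem}[Partial regularity for one analytic integral]
\label{thm:one}
Let $m=1$, let $g$ be real analytic, and let $y_*$ be a minimizer. Almost every
point of $\inte\T$ lies in an open interval on which $y_*$ is of class $C^\infty$
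and is an extremal.
\end{Theorem}

\begin{proof}
Let $I\subseteq\inte\T$ be a compact interval. A change of $y_*$ on $I$ that
preserves its end values and $\int_Ig\{y_*\}\,dt$ does not affect the integrand of
$\cL$ outside $I$. So $y_*$ minimizes $\int_IL[y]\,dt$ with $y$ and $z$ fixed at
both ends of $I$. Where $y_*$ is smooth, the classical multiplier rule for this
problem gives \eqref{ext}. It remains to prove smoothness near almost every point.

\emph{Step 1: a normal form.}
Put $G(t,y)=\int_0^yg_1(t,u)\,du$ and $f=g_0-\partial_1G$. On $\inte\T$ we have
$$
\frac{d}{dt}\left(z_y-G(t,y)\right)=f(t,y).
$$
If $\partial_2f\equiv0$, then on $I$ the variable $z_y$ is a fixed smooth function
of $(t,y)$, and Tonelli's theorem applies. Assume that $\partial_2f\not\equiv0$.
Then $f(t,\cdot)$ is constant for at most countably many $t$. For every other $t$
and every $y$, there is a least $r\ge1$ with $\partial_2^rf(t,y)\ne0$.
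Let $Z_r$ be the set of points $(t,y)$ with a given value of $r$.

Near each non-isolated point of $Z_r$ we can write
\begin{equation}
\label{nf}
f(t,y)=h(t)\pm\omega(t,y)^r,
\end{equation}
where $h$ and $\omega$ are analytic, $\partial_2\omega\ne0$, and $\omega$ vanishes
at the point. This is clear for $r=1$. For $r\ge2$, the equation
$\partial_2^{r-1}f=0$ locally defines an analytic graph $y=\gamma(t)$ that contains
$Z_r$. The analytic functions $\partial_2^jf(t,\gamma(t))$, $1\le j<r$, have a
non-isolated zero and so vanish identically. Hence $f(t,y)-f(t,\gamma(t))$ is
$(y-\gamma(t))^r$ times a nonvanishing analytic function, which gives \eqref{nf}.

Each $Z_r$ has at most countably many isolated points. Likewise, a subset of $\R$
has at most countably many points that are isolated from one side. So almost every
$t_0\in\inte\T$ has the following properties:
\begin{enumerate}
\item \eqref{nf} holds near $(t_0,y_*(t_0))$ for some $r$;
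\item $t_0$ is a Lebesgue point of $L[y_*]$;
\item if $t_0$ is a zero of $t\mapsto\partial_2f(t,y_*(t))$, then it is a limit of
such zeros from both sides.
\end{enumerate}
Fix such a $t_0$. In the variables
$$
w=\omega(t,y),\qquad\zeta=\pm\Bigl(z-G(t,y)-\int_{t_0}^th\,d\tau\Bigr)
$$
we have $\zeta'=w^r$. The minimizer becomes $(w_*,\zeta_*)$. The Lagrangian becomes
a smooth function $\Lambda(x,v)$, where $v$ stands for $w'$ and $x=(t,w,\zeta)$
ranges over a compact neighborhood $X$ of $x_0=(t_0,0,\zeta_*(t_0))$. It satisfies
$\Lambda_{vv}>0$ and is superlinear uniformly in $x$. We extend it to all $x$ by
composing with a smooth Lipschitz map $\R^3\to X$ that is the identity on a smaller
neighborhood $X_0$ of $x_0$.

From now on $I=[s,s']$ is a short interval with $s<t_0<s'$. By property~2 there is
$A>0$, independent of $I$, with $\int_IL[y_*]\,dt\le A|I|$. If $r\ge2$, then locally
$\partial_2f=0$ is equivalent to $w=0$. In that case property~3 allows us to require
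$w_*(s)=w_*(s')=0$, with $I$ still arbitrarily short.

\emph{Step 2: the auxiliary problem.}
Choose $M_0\ge1$ with $\pm\Lambda_v(x,\pm M_0)\ge1$ for all $x$.
For $M\ge M_0$ and $u>0$ put
$$
\kappa(u)=\min_{x,\,\pm}\,
\frac{\Lambda(x,\pm(M+u))-\Lambda(x,\pm M)\mp u\Lambda_v(x,\pm M)}{u},
$$
where the minimum is taken for the original $\Lambda$ on $X$.
This function is continuous and increases strictly from $0$ to $\infty$.
Define $\tilde\Lambda=\Lambda$ for $|v|\le M$, and
$$
\tilde\Lambda(x,\pm(M+u))=\Lambda(x,\pm M)\pm u\Lambda_v(x,\pm M)
+\frac12\int_0^u\kappa,\qquad u>0 .
$$
Then $\tilde\Lambda$ is of class $C^1$, and it is strictly convex and uniformly
superlinear in $v$. Moreover
\begin{equation}
\label{trunc}
\tilde\Lambda<\Lambda\ \mbox{ for }|v|>M,\qquad
|\nabla_x\tilde\Lambda|\le C_M(1+|v|),\qquad
\tilde\Lambda\ge|v|-C_0,
\end{equation}
where $C_0>0$ is independent of $M$, by convexity and the choice of $M_0$.

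By the direct method, there is an absolutely continuous $w$ that minimizes
$\int_I\tilde\Lambda(t,w,\zeta,w')\,dt$ subject to $\zeta'=w^r$ and to
$(w,\zeta)=(w_*,\zeta_*)$ at both ends of $I$. Comparison with $w_*$ gives
\begin{equation}
\label{var}
\int_I|w'|\,dt\le N|I|,\qquad N=A+C_0 .
\end{equation}
So $x(t)=(t,w(t),\zeta(t))$ stays in $X_0$ when $I$ is short. We shall prove that
\begin{equation}
\label{goal}
|w'|<M\quad\mbox{on }I
\end{equation}
for every solution $w$, if first $M$ is chosen large and then $I$ short.
We may assume that $r=1$ or $w\not\equiv0$, since otherwise \eqref{goal} is trivial.

\emph{Step 3: momentum and energy.}
Consider variations $\int_s^t\xi$, where $\xi$ is bounded and vanishes outside a
set on which $w'$ is bounded. By \eqref{trunc} and dominated convergence, the
functional is $C^1$ on every finite-dimensional family of such variations.
The two constraints at $s'$ have differentials
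$$
\int_I\xi\,dt\qquad\mbox{and}\qquad\int_I\xi(t)\int_t^{s'}rw^{r-1}\,d\tau\,dt .
$$
These are linearly independent, because $w^{r-1}\not\equiv0$. The Lagrange
multiplier rule and Fubini's theorem show that $P=\tilde\Lambda_v(x,w')$ agrees a.e.
with an absolutely continuous function, and that for some $\lambda\in\R$
\begin{equation}
\label{EL}
P'=\tilde\Lambda_w+r w^{r-1}(\lambda+q),\qquad
q(t)=\int_t^{s'}\tilde\Lambda_\zeta\,d\tau .
\end{equation}

The function $\mathcal{H}(x,P)=\max_v\,(Pv-\tilde\Lambda(x,v))$ is of class $C^1$.
It satisfies $\mathcal{H}_P=v$ and $\nabla_x\mathcal{H}=-\nabla_x\tilde\Lambda$ at
the unique maximizing $v$. Hence $w\in C^1$, and $H(t)=\mathcal{H}(x(t),P(t))$ is
absolutely continuous, with
$$
(H-\lambda w^r)'=q\,(w^r)'-\tilde\Lambda_t-\tilde\Lambda_\zeta\,w^r .
$$
Put $\Pi(t)=P(s)+r\lambda\int_s^tw^{r-1}d\tau$. By \eqref{trunc} and \eqref{var},
the total variations of $P-\Pi$ and of $H-\lambda w^r$ are $O(|I|)$. The implied
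constants depend on $M$ but not on $\lambda$. So if $I$ is short, there is a
constant $c$ such that
\begin{equation}
\label{cons}
|P-\Pi|\le1,\qquad|H-c-\lambda w^r|\le1\qquad\mbox{on }I .
\end{equation}

\emph{Step 4: a bound independent of $\lambda$.}
Assume that $M\ge2N$, and let $S=\{t\in I:|w'(t)|\le2N\}$. By \eqref{var},
$|S|\ge|I|/2$. On $S$, both $P$ and $H$ are bounded in terms of $\Lambda$ and $N$
only. By \eqref{cons} there is $C_1$, independent of $M$, $I$ and $\lambda$, with
\begin{equation}
\label{onS}
|\Pi|\le C_1,\qquad|c+\lambda w^r|\le C_1\qquad\mbox{on }S .
\end{equation}

If $r=1$, then $\Pi$ is affine. By \eqref{onS} its slope is at most $4C_1/|I|$ in
absolute value. So $|P|\le5C_1+1$ on $I$.

Let $r\ge2$, so that $w(s)=w(s')=0$. We claim that $c\le C_1(1+2N)$. We may suppose
that $c>C_1$. Then \eqref{onS} gives
$$
|w\,\Pi'|=r\,|\lambda w^r|\ge c-C_1>0\qquad\mbox{on }S .
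$$
In particular $S\subseteq\{w\ne0\}$. Let $J$ be a component of $\{w\ne0\}$.
The function $\Pi$ is monotone on $J$, so $\int_{S\cap J}|\Pi'|\le2C_1$ by
\eqref{onS}. Since $w$ vanishes at both ends of $J$, we also have
$\max_J|w|\le\frac12\int_J|w'|$. Therefore
$$
(c-C_1)\,|S\cap J|\le\int_{S\cap J}|w\,\Pi'|\,dt\le C_1\int_J|w'|\,dt .
$$
Summing over $J$ gives $(c-C_1)|I|/2\le C_1N|I|$, which proves the claim.

At a maximum point of $c+\lambda w^r$ on $I$, either $\lambda w=0$ or $w'=0$.
In the first case the maximum is $c$. In the second case the point lies in $S$, and
the maximum is at most $C_1$. So $H\le C_1(1+2N)+1$ on $I$. Taking $v=\pm1$ in the
definition of $\mathcal{H}$ gives $|P|\le H+\sup_{x,\pm}\Lambda(x,\pm1)$.

For every $r$ we have thus obtained $|P|\le C_2$, with $C_2$ independent of $M$
and $I$. Fix $M\ge\max\{M_0,2N\}$ with $\pm\Lambda_v(x,\pm M)>C_2$ for all $x$,
and then take $I$ short enough for the preceding steps. This proves \eqref{goal}.

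\emph{Step 5: conclusion.}
By \eqref{goal}, $\tilde\Lambda=\Lambda$ along $w$. Since $x(t)\in X_0$, the
function $w$ is a competitor for $w_*$ in the original problem. With brackets
denoting evaluation along a function,
$$
\int_I\Lambda[w_*]\,dt\le\int_I\Lambda[w]\,dt=\int_I\tilde\Lambda[w]\,dt
\le\int_I\tilde\Lambda[w_*]\,dt\le\int_I\Lambda[w_*]\,dt .
$$
Equality holds throughout, so $w_*$ itself solves the auxiliary problem. Hence
either $w_*\equiv0$ on $I$, or $w_*\in C^1$ satisfies \eqref{goal} and \eqref{EL}.
In the second case \eqref{EL} involves only the smooth Lagrangian $\Lambda$.
As $\Lambda_{vv}>0$, the implicit function theorem and induction give
$w_*\in C^\infty$. In both cases $y_*$ is smooth near $t_0$.
\end{proof}

\begin{Theorem}[Range of validity of Tonelli's theorem]
\label{thm:class}
For a compact time scale $\T$ and $m\ge1$, the following are equivalent.
\begin{enumerate}
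\item For all real-analytic $g$, all regular $L$ and all boundary values, every
minimizer has a singular set of Lebesgue measure zero.
\item For all polynomial $g$ of degree at most three, all real-analytic regular $L$
and all boundary values, some minimizer has a singular set of Lebesgue measure zero.
\item Either $|\T|=0$, or $m=1$ and $|\partial\T|=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Statement~1 implies statement~2, because minimizers exist. Statement~3 implies
statement~1: this is trivial if $|\T|=0$, and otherwise it follows from
Theorem~\ref{thm:one}. Suppose that statement~3 fails. If $|\partial\T|>0$, we use
Theorem~\ref{thm:fat}. If $|\partial\T|=0$, then $m\ge2$ and $\T$ contains an
interval, and we use Theorem~\ref{thm:two}. In both cases we add zero components to
$g$ if necessary, and statement~2 fails.
\end{proof}

%--------------------------------------------------

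\section{Applications}
\label{sec:appl}

We first restate Theorem~\ref{thm:nowhere} for an autonomous control system with
one input.

\begin{Cor}
\label{cor:oc}
Consider the polynomial control-affine system in $\R^{302}$
$$
\dot x_0=1,\qquad\dot x_1=u,\qquad
\dot x_{ij}=x_0^ix_1^j\quad(i\ge0,\ j\ge1,\ i+j\le24),
$$
with $u\in L^1([0,1],\R)$ and $x(0)=0$. There are a number $\beta$ and a
real-analytic function $L(x,u)\ge u^2-1$, with $L_{uu}\ge1$, such that the problem
$$
\int_0^1L(x,u)\,dt\longrightarrow\min,\qquad x_1(1)=\beta,
$$
has a unique optimal control. This control is essentially unbounded on every
interval, and it satisfies the Pontryagin maximum principle on no interval.
The same conclusions hold for every regular $L_1$ with $\sup|L_1-L|\le1$.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:nowhere} with $K=2$. Replacing $L$ by $L_1$ changes each
cost by at most $1$, so $\phi$ remains the unique minimizer. The maximum principle
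on an interval would give \eqref{ext} there, which statement~3 of the theorem
excludes.
\end{proof}

\begin{Remark}
Sussmann \cite{Sussmann} proved that time-optimal controls of real-analytic
control-affine systems with one input can be chosen analytic on an open dense set.
Corollary~\ref{cor:oc} shows that there is no such theorem for integral costs with
unrestricted controls. By its last sentence, regularity also cannot be recovered by
passing to generic Lagrangians in the uniform topology, or in any finer one.
\end{Remark}

The next result shows that the analyticity of $g$ cannot be dropped from
Theorem~\ref{thm:one}.

\begin{Proposition}
\label{prop:smooth}
Let $\T=[a,b]$ and $m=1$. Let $\phi$ be any absolutely continuous function with
$\phi'\in L^2$ and $\phi'(t)\to+\infty$ as $t\to b$. There are $g=g(t,y)$ of class
$C^\infty$ and a real-analytic regular $L$ for which $\phi$ is the unique minimizer
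with its boundary values. In particular, for $a<c<b$, every function in
$W^{1,2}(a,c)$ is the restriction of such a unique minimizer.
\end{Proposition}

\begin{proof}
Take a smooth $g\ge0$ whose zero set is the graph of $\phi$. By
Lemma~\ref{lem:test}, $\phi$ is locked at $b$. Lemma~\ref{lem:lock} with $E=\{b\}$
gives $L$ such that every minimizer $y_*$ satisfies $z_{y_*}(b)=z_\phi(b)=0$.
Hence $g(t,y_*(t))\equiv0$, that is, $y_*=\phi$. For the last statement, extend the
given function by setting $\phi'(t)=(b-t)^{-1/3}$ on $(c,b)$.
\end{proof}

\begin{Remark}
It is well known that a $C^\infty$ control system with a prescribed terminal state
can force an irregular trajectory (cf. \cite{Sussmann}). In
Proposition~\ref{prop:smooth} the terminal value of $z$ is free, and the Lagrangian
itself enforces it.
\end{Remark}

The time scales in \cite{MT} are assumed to have a delta differentiable forward
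jump. This assumption does not prevent large singular sets.

\begin{Ex}
Let $E_0$ be a Cantor set of positive measure. To each of its bounded complementary
intervals add a discrete set that accumulates exactly at the two ends of the
interval. Make these sets so fine that the resulting time scale $\T$ satisfies
$\mu(t)\le\dist(t,E_0)^2$. Each $t_0\in E_0$ has $\sigma(t_0)=t_0$, and
$$
\frac{\sigma(t)-\sigma(t_0)}{t-t_0}=1+\frac{\mu(t)}{t-t_0}\longrightarrow1
\qquad\mbox{as }t\to t_0 .
$$
All other points of $\T$ are isolated, so $\sigma$ is delta differentiable.
Here $\partial\T=\T$. For $g=yv$, Theorem~\ref{thm:fat} gives an analytic regular
Lagrangian whose minimizers are all singular on a set of measure as close to $|\T|$
as we wish. None of them is of class $C^1_{rd}$.
\end{Ex}

We leave open the least $m$ for which analytic data on an interval admit a nowhere
locally Lipschitz minimizer. By Theorems~\ref{thm:nowhere} and~\ref{thm:one}, it
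lies between $2$ and $300$.

%--------------------------------------------------

\begin{thebibliography}{99}

\bibitem{BM}
J. M. Ball and V. J. Mizel,
One-dimensional variational problems whose minimizers do not satisfy the
Euler--Lagrange equation,
Arch. Rational Mech. Anal. 90 (1985), 325--388.

\bibitem{BP}
M. Bohner and A. Peterson,
\emph{Dynamic equations on time scales}, Birkh\"auser, Boston, 2001.

\bibitem{BGH}
G. Buttazzo, M. Giaquinta and S. Hildebrandt,
\emph{One-dimensional variational problems}, Oxford University Press, 1998.

\bibitem{CaV}
A. Cabada and D. R. Vivero,
Expression of the Lebesgue $\Delta$-integral on time scales as a usual Lebesgue
integral; application to the calculus of $\Delta$-antiderivatives,
Math. Comput. Modelling 43 (2006), 194--207.

\bibitem{CV1}
F. H. Clarke and R. B. Vinter,
Regularity properties of solutions to the basic problem in the calculus of variations,
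Trans. Amer. Math. Soc. 289 (1985), 73--98.

\bibitem{CV2}
F. H. Clarke and R. B. Vinter,
A regularity theory for variational problems with higher order derivatives,
Trans. Amer. Math. Soc. 320 (1990), 227--251.

\bibitem{CV3}
F. H. Clarke and R. B. Vinter,
Regularity properties of optimal controls,
SIAM J. Control Optim. 28 (1990), 980--997.

\bibitem{CKOPW}
M. Cs\"ornyei, B. Kirchheim, T. C. O'Neil, D. Preiss and S. Winter,
Universal singular sets in the calculus of variations,
Arch. Ration. Mech. Anal. 190 (2008), 371--424.

\bibitem{Davie}
A. M. Davie,
Singular minimisers in the calculus of variations in one dimension,
Arch. Rational Mech. Anal. 101 (1988), 161--177.

\bibitem{Fraser}
C. G. Fraser,
Isoperimetric problems in the variational calculus of Euler and Lagrange,
Historia Math. 19 (1992), 4--23.

\bibitem{Gratwick}
R. Gratwick,
Variations, approximation, and low regularity in one dimension,
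arXiv:1503.06748.

\bibitem{GP}
R. Gratwick and D. Preiss,
A one-dimensional variational problem with continuous Lagrangian and singular
minimizer, Arch. Ration. Mech. Anal. 202 (2011), 177--211.

\bibitem{Gregory}
J. Gregory,
Generalizing variational theory to include the indefinite integral, higher
derivatives, and a variety of means as cost variables,
Methods Appl. Anal. 15 (2008), 427--435.

\bibitem{Ioffe}
A. D. Ioffe,
On lower semicontinuity of integral functionals. I,
SIAM J. Control Optim. 15 (1977), 521--538.

\bibitem{MT}
N. Martins and D. F. M. Torres,
Generalizing the variational theory on time scales to include the delta indefinite
integral, Comput. Math. Appl. 61 (2011), 2424--2435; arXiv:1102.3727.

\bibitem{ST}
A. V. Sarychev and D. F. M. Torres,
Lipschitzian regularity of minimizers for optimal control problems with
control-affine dynamics, Appl. Math. Optim. 41 (2000), 237--254.

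\bibitem{Sussmann}
H. J. Sussmann,
A weak regularity theorem for real analytic optimal control problems,
Rev. Mat. Iberoamericana 2 (1986), 307--317.

\bibitem{Tonelli}
L. Tonelli,
Sur une m\'ethode directe du calcul des variations,
Rend. Circ. Mat. Palermo 39 (1915), 233--264.

\bibitem{Torres}
D. F. M. Torres,
Lipschitzian regularity of the minimizing trajectories for nonlinear optimal control
problems, Math. Control Signals Systems 16 (2003), 158--174.

\bibitem{Whitney}
H. Whitney,
Analytic extensions of differentiable functions defined in closed sets,
Trans. Amer. Math. Soc. 36 (1934), 63--89.

\end{thebibliography}

\end{document}
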